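\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\dref#1{(\ref{#1})}
\newcommand{\head}[1]{\par\medskip{\bf #1}\,\,}
\newcommand{\done}{\hfill$\Box$\par\medskip}

\begin{document}

\begin{center}\Large\bf
Network synchronizability analysis: the limits of degree and subgraph bounds for large sparse networks
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 0.5cm

{\bf Abstract.}\,\, Duan, Liu and Chen bounded the Laplacian eigenratio of a network through its extreme degrees and its subgraphs. This paper studies how far such bounds can be improved when the size grows and the degrees stay bounded. A sharp inequality ties both ends of the spectrum to the degree of every node, and to the boundary of every small subgraph. Together with matching constructions, it determines the best limiting eigenratio for minimum degree $\delta$ and maximum degree $\Delta\ge3$ up to a factor $1+O(1/((\Delta-\delta)^2+\Delta))$. For large degrees, a transition appears at $\Delta-\delta\sim2\sqrt{2\Delta}$. The degrees that can occur when the nonzero eigenvalues lie asymptotically in a Ramanujan interval are determined exactly.

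\section{Introduction}

Whether identical oscillators can be synchronized depends on how they are wired together. In the standard model
$$\dot{\bf x}_i={\bf F}({\bf x}_i)-c\sum_{j=1}^N L_{ij}{\bf H}({\bf x}_j),\qquad i=1,\dots,N,$$
the wiring enters through the Laplacian matrix $L$ of a connected graph $G$, with eigenvalues $0=\lambda_1<\lambda_2\le\cdots\le\lambda_N=\lambda_{max}$. The usual index of synchronizability is the eigenratio $r(G)=\lambda_2/\lambda_{max}$ \cite{bp}. Heterogeneous degrees tend to lower it \cite{nmlh}, and numerically optimized networks are nearly regular \cite{dhm}.

Every non-complete graph with minimum degree $\delta$ and maximum degree $\Delta$ satisfies $r(G)\le\delta/(\Delta+1)$ \cite{gol}. Duan, Liu and Chen \cite{dlc} sharpened this estimate for graphs with suitable subgraphs. In particular, they obtained $r(G)\le(\delta-1)/(\Delta+2)$ when the nodes of maximum degree contain an induced even cycle both in $G$ and in its complement $G^c$. Later bounds use traces and small quotient matrices \cite{lwc,yl}. A different obstruction, of Alon--Boppana type \cite{nil,st}, appears in large networks. Ma, Tang, Wang and Zheng \cite{mtwz} proved that $\Delta$-regular graphs satisfy $r(G)\le r_\Delta+o(1)$ as $N\to\infty$, where
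$$r_\Delta=\frac{\Delta-2\sqrt{\Delta-1}}{\Delta+2\sqrt{\Delta-1}}.$$
Random regular graphs attain this value in the limit \cite{fri}.

These results leave open how the two obstructions interact. For integers $1\le\delta\le\Delta$ with $\Delta\ge3$, let $R(\delta,\Delta)$ be the largest limit of $r(G_i)$ along connected graphs $G_i$ with minimum degree $\delta$, maximum degree $\Delta$ and size tending to infinity. This is the best bound for large networks that can be written in terms of $\delta$ and $\Delta$. Define
\begin{equation}\label{rho}
\rho(\delta,\Delta)=\frac{(z-1)(q-z)}{(z+1)(q+z)},\qquad
q=\frac{\delta+\Delta-1}{2},\quad z=\sqrt{\max\{q,\;q^2-\delta\Delta\}}.
\end{equation}
The following results are proved.

(i)\, $R(\delta,\Delta)=\rho(\delta,\Delta)\bigl(1+O(1/((\Delta-\delta)^2+\Delta))\bigr)$, with an absolute constant (Theorem 6). If $\Delta\to\infty$ and $(\Delta-\delta)/\sqrt\Delta\to\tau<\infty$, then $\sqrt\Delta\,(1-R)$ tends to $4$ for $\tau\le2\sqrt2$ and to $\tau^2/\sqrt{\tau^2-4}$ for larger $\tau$. On this scale the bounds quoted from \cite{dlc,gol} give $\tau$, and $r_\Delta$ gives $4$.

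(ii)\, $R(\delta,\Delta)=r_\Delta$ if and only if $\Delta-\delta\le1+\sqrt{\Delta-1}$ (Theorem 5).

(iii)\, Let $q\ge2$ be an integer. Graphs of growing size whose nonzero eigenvalues lie within $o(1)$ of $[q+1-2\sqrt q,\,q+1+2\sqrt q]$ can have a node of degree $q+1+j$ if and only if $j(j+1)<2q$, or $j(j+1)=2q$ with $j$ odd (Theorem 4).

The main tool is an inequality for small subgraphs (Theorem 1), whose equality cases for single nodes are all found (Theorem 3).

Several ideas are borrowed. Test vectors that are constant on distance layers come from Nilli \cite{nil}, quotient matrices are treated by Haemers \cite{hae}, and paired test vectors for $\lambda_2$ and $\lambda_{max}$ appear in \cite{mtwz,st}. The closest analytic result is due to Damanik and Killip \cite{dk}. They used both spectral edges to show that a discrete half-line Schr\"odinger operator with spectrum $[-2,2]$ has potential $|V(n)|\le\sqrt{2/n}$. The threshold $|j|\approx\sqrt{2q}$ in (iii) is a graph counterpart of their case $n=1$. The constructions follow the practice of planting a gadget in a regular expander \cite{ags,aw}, and they are analyzed by the IMS localization formula \cite{cfks}.

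Section 2 collects notation and lemmas. Section 3 proves the inequality for subgraphs and the resulting upper bounds. Section 4 constructs the matching networks, and Section 5 concludes.

All graphs are simple and unweighted, and their eigenvalues are Laplacian eigenvalues unless stated otherwise.

\section{Preliminaries}

For a nonempty set $S$ of nodes, let $h(S)$ be the number of edges leaving $S$ divided by $|S|$. For a single node, this is its degree. Consider connected graphs $G_i$ of sizes $N_i\to\infty$. Nonempty node sets $S_i$ are called {\it small} if $|S_i|/N_i\to0$. For $0<a\le b$, the sequence $G_i$ {\it fits} $[a,b]$ if
$$\liminf\lambda_2(G_i)\ge a,\qquad \limsup\lambda_{max}(G_i)\le b.$$
A degree $d$ {\it occurs} in $[a,b]$ if some sequence that fits $[a,b]$ has a node of degree $d$ in every graph.

\head{Lemma 1} A connected graph of size $N\ge2$ satisfies $d_{max}+1\le\lambda_{max}\le2d_{max}$. If a vector $f$ is supported on a set $B$, then
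$$\lambda_2(1-|B|/N)\|f\|^2\le f^TLf\le\lambda_{max}\|f\|^2.$$

The first statement is classical \cite{mer}. The second follows from $f^TLf\ge\lambda_2(\|f\|^2-(\sum f)^2/N)$ and $(\sum f)^2\le|B|\,\|f\|^2$.

The $k$-neighborhood of an edge is the subgraph induced by the nodes within distance $k$ of one of its ends.

\head{Lemma 2} Fix integers $Q\ge2$, $k$, $M$ and a number $\varepsilon>0$. For every large even $n$, some $(Q+1)$-regular graph of size $n$ has
$$(\sqrt Q-1)^2-\varepsilon\le\lambda_2\le\lambda_{max}\le(\sqrt Q+1)^2+\varepsilon$$
and contains $M$ edges whose $k$-neighborhoods are pairwise disjoint trees.

\head{Proof} By Friedman's theorem \cite{bor,fri}, a uniformly random $(Q+1)$-regular graph satisfies the eigenvalue bounds with probability tending to 1. Its expected number of cycles of length at most $2k+2$ is bounded \cite{bol}. So, with probability tending to 1, all but $o(n)$ edges have trees as $k$-neighborhoods, and the $M$ edges can be chosen greedily. \done

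An interval with $a>0$ and $\sqrt b-\sqrt a\ge2$ has unique {\it parameters} $z\ge t>1$ and $q$ such that
\begin{equation}\label{par}
a=(z-1)(t-1),\qquad b=(z+1)(t+1),\qquad q=zt.
\end{equation}
Indeed, these equations say that $z+t=(b-a)/2$ and $zt=(a+b)/2-1$. The discriminant $\frac14((a+b-4)^2-4ab)$ is nonnegative, and both roots exceed 1 because $z+t>2$ and $a>0$. The case $z=t=\sqrt q$ is the Ramanujan interval.

For a real number $d$, write $j=d-q-1$. Expansion gives
\begin{equation}\label{slack}
\sigma:=(b-d)(d-a)-(d+t^2-1)=d+z^2-(d-q)^2=z^2+q-j(j+1).
\end{equation}
Also put $\eta=(z-1)/(2z)$, $\eta'=(z+1)/(2z)$ and
\begin{align*}
u(m)&=m+1-a-m/z=z+2\eta\,(m-q),\\
v(m)&=b-m-1-m/z=z-2\eta'(m-q).
\end{align*}

\head{Lemma 3} Let $d>0$, and suppose that one of the following holds:

(i)\, $\sigma=0$ and $m^*=q-z^2/j$;

(ii)\, $z^2=q$, $\sigma\ge0$ and $m^*=q-(j+1)/2$.

\noindent Then $a<d<b$, the number $m^*$ lies between $q$ and $2q-d$, and $u^*=u(m^*)$ and $v^*=v(m^*)$ are positive and satisfy
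\begin{equation}\label{uv}
(d-a)u^*=d+\eta\sigma,\qquad (b-d)v^*=d+\eta'\sigma.
\end{equation}

\head{Proof} By \dref{slack}, $(b-d)(d-a)>0$, so $a<d<b$. In case (i), one has $j(j+1)=z^2+q$, so $j\ne0$ and
$$d-a=\frac{j(j+1+z)}{z},\qquad u^*=\frac{z(j+1-z)}{j},$$
$$b-d=\frac{j(j+1-z)}{z},\qquad v^*=\frac{z(j+1+z)}{j}.$$
Both products equal $(j+1)^2-z^2=d$. In case (ii), one has $d-a=2z+j$, $b-d=2z-j$, $u^*=z-(j+1)\eta$ and $v^*=z+(j+1)\eta'$, and multiplying out gives \dref{uv}. Positivity follows from \dref{uv}. In both cases $q-m^*$ is $j+1=d-q$ times a number in $(0,1)$. \done

\section{Graphs having small subgraphs with given boundaries}

Let $G_i$ fit $[a,b]$, and let $S_i$ be small sets with $h(S_i)\to d$. Let $V_n$ be the set of nodes at distance $n$ from $S_i$, and let $c_n$ be the number of edges between $V_{n-1}$ and $V_n$, with $c_0=0$. The degrees are bounded by Lemma 1. Hence, for fixed $n$, the set $V_0\cup\cdots\cup V_n$ is small, and $V_n$ is nonempty for large $i$. Pass to a subsequence along which all the limits
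$$\beta_n=\lim\frac{c_{n+1}}{|V_n|},\qquad w_n=\lim\frac{c_n}{|V_n|}$$
exist. Then $\beta_0=d$ and $w_0=0$. For $n\ge1$, every node of $V_n$ has a neighbor in $V_{n-1}$, so $w_n\ge1$.

\head{Lemma 4} The recursion $x_0=a$, $y_0=b$,
$$X_n=\frac{x_n}{\beta_n-x_n},\quad Y_n=\frac{y_n}{y_n-\beta_n},\quad
x_{n+1}=a+w_{n+1}X_n,\quad y_{n+1}=b-w_{n+1}Y_n$$
is well defined, and $a\le x_n<\beta_n<y_n\le b$ for all $n$.

\head{Proof} Compress $L$ to the normalized indicator vectors of the layers. In the limit, one obtains a symmetric tridiagonal matrix $J$ with
$$J_{nn}=\beta_n+w_n,\qquad J_{n,n+1}=-\sqrt{\beta_nw_{n+1}}.$$
By Lemma 1, every finite leading block of $J$ has its eigenvalues in $[a,b]$. Applied to the indicator of $V_0\cup\cdots\cup V_n$, Lemma 1 also gives $\beta_n\ge a>0$. The entries $J_{n,n+1}$ are therefore nonzero, so the eigenvalues of consecutive blocks interlace strictly. Thus all leading blocks of $J-aI$ and $bI-J$ are positive definite.

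By induction, the pivots of Gaussian elimination in these two matrices are $\beta_n-x_n$ and $y_n-\beta_n$, since
\begin{align*}
\beta_{n+1}+w_{n+1}-a-\frac{\beta_nw_{n+1}}{\beta_n-x_n}&=\beta_{n+1}-x_{n+1},\\
b-\beta_{n+1}-w_{n+1}-\frac{\beta_nw_{n+1}}{y_n-\beta_n}&=y_{n+1}-\beta_{n+1}.
\end{align*}
All pivots are positive. It follows inductively that $X_n,Y_n>0$, $x_n\ge a$ and $y_n\le b$. \done

The unknown growth rates $\beta_n$ can be eliminated by using the two recursions together. Put $\kappa_n=x_n/y_n\in(0,1)$.

\head{Lemma 5} One has $\sqrt b-\sqrt a\ge2$, so the parameters \dref{par} exist. Moreover, $\kappa_n\le(z-1)/(z+1)$ for every $n$.

\head{Proof} From $\beta_n=x_n(1+1/X_n)=y_n(1-1/Y_n)$ and $x_{n+1}=\kappa_{n+1}y_{n+1}$, one gets
\begin{equation}\label{two}
\frac{\kappa_n}{X_n}+\frac1{Y_n}=1-\kappa_n,\qquad
w_{n+1}(X_n+\kappa_{n+1}Y_n)=b\kappa_{n+1}-a.
\end{equation}
Multiply these identities, apply the Cauchy--Schwarz inequality, and divide by $\kappa_{n+1}$. This gives
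\begin{equation}\label{step}
(1-\kappa_n)\Bigl(b-\frac{a}{\kappa_{n+1}}\Bigr)\ge
w_{n+1}\Bigl(1+\sqrt{\kappa_n/\kappa_{n+1}}\Bigr)^2,
\end{equation}
with equality only if $X_n^2=\kappa_n\kappa_{n+1}Y_n^2$.

Let $\Phi(\kappa)=(1-\kappa)(b-a/\kappa)$. For every $n$, there is a number $\kappa\in[\kappa_n,1]$ with $\Phi(\kappa)\ge4$. Indeed, if $\kappa_n,\kappa_{n+1},\dots$ is strictly increasing, then its limit has this property by \dref{step}. Otherwise, take the first $l\ge n$ with $\kappa_{l+1}\le\kappa_l$. At index $l$, the left side of \dref{step} is at most $\Phi(\kappa_l)$ and the right side is at least 4, so $\kappa=\kappa_l$ works.

Since $\Phi(\kappa)=a+b-b\kappa-a/\kappa\le(\sqrt b-\sqrt a)^2$, the first statement follows. By \dref{par},
$$\Phi(\kappa)-4=\frac b\kappa\Bigl(\kappa-\frac{t-1}{t+1}\Bigr)\Bigl(\frac{z-1}{z+1}-\kappa\Bigr),$$
which gives the second. \done

\head{Theorem 1} Let $G_i$ fit $[a,b]$, and let $z,t,q$ be the parameters of this interval. If small sets $S_i$ satisfy $h(S_i)\to d$, then
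\begin{equation}\label{main}
(b-d)(d-a)\ge d+t^2-1,\qquad\mbox{that is,}\qquad (d-q)^2\le d+z^2.
\end{equation}
In particular, \dref{main} holds for every degree $d$ that occurs in $[a,b]$.

\head{Proof} Since $w_1\ge1$, one has $x_1\ge a+a/(d-a)$ and $0<y_1\le b-b/(b-d)$. By Lemma 5,
\begin{equation}\label{first}
\frac ab\cdot\frac{(d-a+1)(b-d)}{(d-a)(b-d-1)}\le\kappa_1\le\frac{z-1}{z+1}.
\end{equation}
By \dref{par}, this gives $(t-1)(d-a+1)(b-d)\le(t+1)(d-a)(b-d-1)$. After rearranging,
$$2(b-d)(d-a)\ge2d+(t-1)b-(t+1)a=2(d+t^2-1).$$
The second form follows from \dref{slack}. \done

\head{Remark 1} The diagonal of $(L-aI)(bI-L)$, familiar from graphs with three Laplacian eigenvalues \cite{vdh}, gives only $(b-d)(d-a)\ge d$ for a degree $d$ in the limit. The extra term $t^2-1$ comes from the distant layers. For a Ramanujan interval it equals $q-1$, so for large $q$ it nearly doubles the right side.

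\medskip
In the next theorem, formula \dref{rho} is used with real arguments.

\head{Theorem 2} Let $d_1>0$ and $s=d_2-d_1\ge3+\sqrt{8d_1+8}$. Let $G_i$ be connected graphs with bounded degrees and sizes tending to infinity. If they have small sets $S_i$ and $S_i'$ with $h(S_i)\to d_1$ and $h(S_i')\to d_2$, then
$$\limsup r(G_i)\le\rho(d_1,d_2)<\frac{d_1}{d_2}\cdot\frac{s-1}{s+1}.$$

\head{Proof} Pass to a subsequence along which $r(G_i)$ tends to its upper limit, $\lambda_2\to a$ and $\lambda_{max}\to b$. One may assume $a>0$. In terms of the parameters of $[a,b]$,
$$\frac ab=\phi(q,z):=\frac{(z-1)(q-z)}{(z+1)(q+z)},\qquad \sqrt q\le z<q.$$
On this domain, $\phi$ increases with $q$. It decreases with $z$, because $(1-\phi)/(1+\phi)=(z+q/z)/(q+1)$.

Put $q_0=(d_1+d_2-1)/2$. For $q'\ge q_0$, put $e=q'-d_1$ and $\zeta(q')=\sqrt{e^2-d_1}$. As $e\ge(s-1)/2$, the hypothesis gives
\begin{equation}\label{gap}
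e>1,\qquad (e-1)^2\ge2(d_1+1).
\end{equation}
Hence $\zeta^2-q'=e(e-1)-2d_1>0$. The number $z_0=\zeta(q_0)$ satisfies $z_0^2=q_0^2-d_1d_2=(d_2-q_0)^2-d_2$, so $\rho(d_1,d_2)=\phi(q_0,z_0)$.

If $q\le q_0$, then Theorem 1 for $d_2$ gives $z\ge z_0$. So $\phi(q,z)\le\phi(q_0,z)\le\phi(q_0,z_0)$.

If $q>q_0$, then Theorem 1 for $d_1$ gives $z\ge\zeta(q)$, so $\phi(q,z)\le\phi(q,\zeta(q))$. Differentiation yields
$$\frac{d}{dq'}\log\phi(q',\zeta(q'))=\frac2\zeta\Bigl(\frac{e}{e^2-d_1-1}-\frac{e+1}{2e+d_1+1}\Bigr).$$
This is nonpositive exactly when $(d_1+1)(2e+1)\le e^2(e-1)$, which follows from \dref{gap} and $(e-1)(e+\frac12)\le e^2$. Thus $\phi(q,z)\le\phi(q_0,z_0)$ again.

For the last inequality, apply Lemma 3 (i) to the interval $[a_0,b_0]$ with parameters $q_0,z_0$, first with $d=d_1$ and then with $d=d_2$. This gives $a_0=d_1(1-1/u^*)$ and $b_0=d_2(1+1/v^*)$, where
$$u^*=\frac{z_0(s-1+2z_0)}{s+1},\qquad v^*=\frac{z_0(s+1+2z_0)}{s-1}.$$
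Both numbers are less than $s$, since $2z_0<s-1$. \done

\head{Corollary 1} Let $\delta\ge2$ and $\Delta-\delta\ge2+\sqrt{8\delta}$. Let $G_i$ be connected graphs with minimum degree $\delta$, maximum degree $\Delta$ and sizes tending to infinity. If each has two adjacent nodes of degree $\delta$, then
$$\limsup r(G_i)\le\rho(\delta-1,\Delta)<\frac{\delta-1}{\Delta}\cdot\frac{\Delta-\delta}{\Delta-\delta+2}<\frac{\delta-1}{\Delta+2}.$$

\head{Proof} The two adjacent nodes form a set with $h=\delta-1$. Apply Theorem 2 to this set and a node of degree $\Delta$. \done

\head{Remark 2} An induced even cycle among the maximum-degree nodes of $G^c$ contains two nodes of degree $\delta$ that are adjacent in $G$. So, for large networks in this range of degrees, Corollary 1 strictly improves the eigenratio bound of \cite[Theorem 1 (i)]{dlc}, and it needs no cycle among the maximum-degree nodes of $G$.

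\section{Applications of trees as subgraphs}

Let $T(m_1,\dots,m_d;Q)$ be the rooted tree in which the root has $d$ children, the $l$th child has $m_l\ge0$ children, and every deeper node has $Q\ge2$ children. Call this tree {\it admissible} for $[a,b]$ if there are $z_1,z_2>0$ such that
\begin{equation}\label{deep}
a\le Q+1-z_1-Q/z_1,\qquad b\ge Q+1+z_2+Q/z_2,
\end{equation}
the numbers $u_l=m_l+1-a-m_l/z_1$ and $v_l=b-m_l-1-m_l/z_2$ are positive, and
\begin{equation}\label{root}
\sum_{l=1}^d\frac1{u_l}\le d-a,\qquad \sum_{l=1}^d\frac1{v_l}\le b-d.
\end{equation}
If $Q=q$ and $z_1=z_2=z$, then \dref{deep} holds, $u_l=u(m_l)$ and $v_l=v(m_l)$. This choice is understood unless another is given.

\head{Lemma 6} Let $a>0$, and take finitely many trees that are admissible for $[a,b]$ and have the same $Q$. Then some sequence fits $[a,b]$ and has as its degrees exactly $Q+1$ and the numbers $d$ and $m_l+1$ of these trees.

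\head{Proof} First let $f$ be a finitely supported vector on one of the trees. Give the $l$th child of the root the weight $\omega=u_l$, and give every deeper node the weight $\omega=z_1$. For a node $p$ with child $p'$, use
$$2|f(p)f(p')|\le f(p)^2/\omega(p')+\omega(p')f(p')^2.$$
Summing over the edges and using \dref{deep} and \dref{root} gives $f^TLf\ge a\|f\|^2$. The weights $v_l$ and $z_2$ give $f^TLf\le b\|f\|^2$ in the same way.

Now take two copies of the root and its children from each tree. The $l$th child lacks $m_l$ edges, and the total number of missing edges is an even number $2M$. Fix $k$ and $0<\varepsilon<a$, and take a graph $H$ of size $n$ from Lemma 2. Delete its $M$ chosen edges. Join each of their $2M$ ends to one child, so that every child receives its missing edges. The resulting graph $G$ has the required degrees.

Let $U$ consist of the new nodes and the $2M$ ends, and put $\theta(p)=\frac\pi2\min\{1,{\rm dist}(p,U)/k\}$. Let $f$ be a unit vector on $G$ with sum zero, and put $g_0=f\cos\theta$ and $g_1=f\sin\theta$. Then $\|g_0\|^2+\|g_1\|^2=1$ and
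$$g_0^TLg_0+g_1^TLg_1-f^TLf=2\sum_{pp'}f(p)f(p')\bigl(1-\cos(\theta(p)-\theta(p'))\bigr),$$
where the sum runs over the edges. Its absolute value is at most $\pi^2d_{max}/(8k^2)$.

The vector $g_0$ vanishes at distance $k$ or more from $U$. The edges at the remaining nodes form disjoint copies of initial parts of the trees. Hence $a\|g_0\|^2\le g_0^TLg_0\le b\|g_0\|^2$.

The vector $g_1$ vanishes on $U$, so its quadratic form is the same in $G$ and in $H$. Let $K$ be the number of nodes within distance $k$ of $U$, which does not depend on $n$. Then $(\sum g_1)^2=(\sum(g_1-f))^2\le K$. By \dref{deep}, $[a,b]$ contains $[(\sqrt Q-1)^2,(\sqrt Q+1)^2]$. Therefore
$$(a-\varepsilon)(\|g_1\|^2-K/n)\le g_1^TLg_1\le(b+\varepsilon)\|g_1\|^2.$$
Let $k\to\infty$ and $\varepsilon\to0$, and choose $n$ so that $K/n\to0$. Then $\lambda_2(G)\ge a-o(1)$ and $\lambda_{max}(G)\le b+o(1)$. In particular, $G$ is eventually connected. \done

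\head{Example 1} Take the Ramanujan interval with an integer $q\ge2$, and let all $m_l=q$. Then $u_l=v_l=\sqrt q$, and \dref{root} reduces to $|d-q|\le\sqrt q$. The trees below reach further by giving the children of the root degrees that deviate in the opposite direction.

\subsection{Graphs attaining the degree bound}

\head{Theorem 3} Let $[a,b]$ have parameters $z,t,q$, and let a positive integer $d$ satisfy \dref{main} with equality. Then $d$ occurs in $[a,b]$ if and only if $q$ is an integer divisible by $j=d-q-1$.

\head{Proof} Here $j(j+1)=z^2+q$, and Lemma 3 (i) applies with $m^*=q-j-1+q/j$.

Suppose that $q$ is an integer divisible by $j$. Then $q\ge2$, and $m^*$ is an integer. It is positive: for $j<0$ it exceeds $q$, and for $j>0$ the inequality $z<q$ gives $j<q$. By \dref{uv}, the tree $T(m^*,\dots,m^*;q)$ with root degree $d$ is admissible, and Lemma 6 applies.

Conversely, suppose that $d$ occurs, and use Section 3 with $S_i$ a node of degree $d$. Equality holds throughout \dref{first}, so $w_1=1$ and $\kappa_1=\kappa_+:=(z-1)/(z+1)$. If $\kappa_n=\kappa_+$, then $\kappa_{n+1}\le\kappa_n$ by Lemma 5, and the left side of \dref{step} is at most $\Phi(\kappa_+)=4$. This forces $\kappa_{n+1}=\kappa_+$, $w_{n+1}=1$ and $X_n=\kappa_+Y_n$. By induction and \dref{two}, for all $n\ge1$,
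$$w_n=1,\qquad X_n=z-1,\qquad \beta_n=\frac{z\,x_n}{z-1},\qquad x_{n+1}=(z-1)t.$$
Thus $\beta_n=q$ for $n\ge2$. Also $u(\beta_1)=x_1+1-a=d/(d-a)$, so $\beta_1=m^*$. It remains to show that every $\beta_n$ is an integer.

Along a further subsequence, the ball of each fixed radius around $S_i$ is eventually isomorphic to the corresponding ball of one infinite rooted graph. By Lemma 1, $A=L-aI$ is positive semidefinite on finitely supported vectors of this graph. Since $w_n=1$, each node of $V_n$ has exactly one neighbor in $V_{n-1}$, and $c_n=|V_n|=O(q^n)$.

Let $f$ take the value $f_n$ on $V_n$, where $f_0=1$ and $f_{n+1}=f_n/(1+X_n)$. Then $Af$ vanishes at the root. If $n\ge1$ and $p\in V_n$ has $m(p)$ neighbors in $V_{n+1}$, then
\begin{align*}
(Af)(p)&=f_n-f_{n-1}+m(p)(f_n-f_{n+1})-af_n\\
&=(m(p)-\beta_n)(f_n-f_{n+1}),
\end{align*}
because $\beta_n(f_n-f_{n+1})=x_nf_n=(a+X_{n-1})f_n$. So $Af$ has sum zero on each layer.

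Let $\chi$ take the value $\chi_n$ on $V_n$, where $\chi_n$ equals 1 for $n\le k$, equals 0 for $n\ge2k$, and is linear in between. Then
$$(\chi f)^TA(\chi f)=(\chi^2f)^TAf+\sum_n c_{n+1}f_nf_{n+1}(\chi_n-\chi_{n+1})^2=O(1/k).$$
Here the first term is zero, and $c_{n+1}f_nf_{n+1}=O((q/z^2)^n)=O(1)$. For a fixed node $p$ and large $k$, the Cauchy--Schwarz inequality for the form $A$ gives
$$(Af)(p)^2\le A_{pp}\,(\chi f)^TA(\chi f).$$
Letting $k\to\infty$ shows that $Af=0$. As $f_n>f_{n+1}$, it follows that $\beta_n=m(p)$ is an integer. \done

\subsection{Graphs having Ramanujan spectral bounds}

\head{Theorem 4} Let $q\ge2$ and $j$ be integers. The degree $d=q+1+j$ occurs in $[q+1-2\sqrt q,\,q+1+2\sqrt q]$ if and only if $j(j+1)<2q$, or $j(j+1)=2q$ and $j$ is odd.

\head{Proof} Here $z=\sqrt q$ and $\sigma=2q-j(j+1)$. By Theorem 1, $\sigma\ge0$ is necessary. It also implies $d>0$, because $(d-q)^2>d+q$ for $d\le0$. If $\sigma=0$, then $q/j=(j+1)/2$, and Theorem 3 gives the result.

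Let $\sigma>0$, so that $\sigma\ge2$. By Lemma 6, it suffices to find an admissible tree with root degree $d$. Use the notation of Lemma 3 (ii). If $j$ is odd, then $m^*$ is a nonnegative integer, and one takes all $m_l=m^*$. The case $j=-2$ is covered by Example 1. For $(q,j)=(7,-4)$, take all $m_l=8$. Then $u_l>3.2$, $v_l>1.2$, $d-a>1.29$ and $b-d>9$, so \dref{root} holds with $d=4$.

For the remaining even $j$, the following inequalities hold:
\begin{equation}\label{three}
u^*>\eta,\qquad v^*>\eta',\qquad 2q+3j+2\ge2z.
\end{equation}
The first two are equivalent to $(j+2)(z-1)<2q$ and $-j(z+1)<2q$. For $j\ge0$, all three follow from $j<2z$ and $z>1$. For $j=-4$, they follow from $q\ge8$. For $j\le-6$, the first is clear, and $\sigma\ge2$ gives $|j|\le2q/5$ and $j^2\le12q/5$. Hence $|j|(z+1)<2q$ and $2q+3j+2\ge q/2+2\ge2z$.

The numbers $m^*\pm\frac12$ are nonnegative integers. For $\xi\in\{-d,-d+2,\dots,d\}$, let $(d+\xi)/2$ of the $m_l$ equal $m^*+\frac12$, and let the others equal $m^*-\frac12$. By \dref{three}, all $u_l$ and $v_l$ are positive, and
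$$\sum\frac1{u_l}=\frac{du^*-\xi\eta}{(u^*)^2-\eta^2},\qquad
\sum\frac1{v_l}=\frac{dv^*+\xi\eta'}{(v^*)^2-(\eta')^2}.$$
By \dref{uv}, the two conditions in \dref{root} become
$$\xi\ge\xi_-:=(d-a)\eta-\sigma u^*,\qquad \xi\le\xi_+:=\sigma v^*-(b-d)\eta'.$$
The first holds at $\xi=d$, where all $u_l>u^*$. The second holds at $\xi=-d$, where all $v_l>v^*$. Moreover,
$$z(\xi_+-\xi_-)=\sigma(2q+j+1)-2q+j\ge2q+3j+2\ge2z.$$
So $[\xi_-,\xi_+]$ meets $[-d,d]$ and has length at least 2. It therefore contains one of the allowed values of $\xi$. \done

\head{Example 2} The Ramanujan interval for degree 101 is $[81,121]$. The estimates $\lambda_2\le d_{min}$ and $\lambda_{max}\ge d_{max}+1$ leave the degrees 81 to 120, and the elementary inequality in Remark 1 leaves 84 to 117. The degrees that occur are exactly 87 to 114. For $q=3$, both $d=1$ and $d=6$ give equality in \dref{main}, but only $d=1$ occurs.

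\subsection{Graphs having given minimum and maximum degrees}

In this subsection, $1\le\delta\le\Delta$ are integers, $\Delta\ge3$ and $s=\Delta-\delta$.

\head{Theorem 5} One has $R(\delta,\Delta)\le r_\Delta$, with equality if and only if $s\le1+\sqrt{\Delta-1}$.

\head{Proof} Put $Q=\Delta-1$. The condition on $s$ means that $\delta\ge Q-\sqrt Q$. If it holds, then Example 1 with $d=\delta$ and Lemma 6 give $R\ge r_\Delta$.

Now take a sequence attaining $R$, with $\lambda_2\to a$ and $\lambda_{max}\to b$. One may assume $a>0$. Apply Lemma 4 at a node of degree $\delta$. For $n\ge1$, one has $x_n<\beta_n\le\Delta-w_n\le Q$. Hence $x_{n+1}\ge a+x_n/(Q-x_n)$, which can be written as
$$x_{n+1}-x_n\ge a-(\sqrt Q-1)^2+\frac{(Q-\sqrt Q-x_n)^2}{Q-x_n}.$$
Since $x_n$ is bounded, $a\le(\sqrt Q-1)^2$. By Lemma 5, $R=a/b\le a/(\sqrt a+2)^2\le r_\Delta$.

If $R=r_\Delta$, then $a=(\sqrt Q-1)^2$. The sequence $x_1,x_2,\dots$ is then nondecreasing and tends to $Q-\sqrt Q$. So $a+a/(\delta-a)\le x_1\le Q-\sqrt Q$, which gives $\delta\ge Q-\sqrt Q$. \done

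\head{Theorem 6} Let $q$, $z$ and $\rho=\rho(\delta,\Delta)$ be given by \dref{rho}.

(i)\, If $s\ge3+\sqrt{8\delta+8}$, then $R(\delta,\Delta)\le\rho$.

(ii)\, If $s\ge1$ and $z\ge3$, then $R(\delta,\Delta)\ge\bigl(1-3/(z-1)^2\bigr)\rho$.

(iii)\, In all cases, $|R(\delta,\Delta)/\rho-1|\le C/(s^2+\Delta)$, where $C$ is an absolute constant.

\head{Proof} (i)\, Apply Theorem 2 to single nodes.

(ii)\, Put $t=q/z\in(1,z]$ and define $a,b$ by \dref{par}, so that $a/b=\rho$. For both $d=\delta$ and $d=\Delta$, one has $\sigma=z^2-(q^2-\delta\Delta)$. By the definition of $z$, one of the cases of Lemma 3 applies. It provides numbers $m^*_\Delta$ and $m^*_\delta$ with
$$\delta-1\le m^*_\Delta\le q\le m^*_\delta\le\Delta-1.$$
Let $Q=\lceil q\rceil$. Take one tree with root degree $\Delta$ and all $m_l=\lceil m^*_\Delta\rceil$, and another with root degree $\delta$ and all $m_l=\lfloor m^*_\delta\rfloor$. All their degrees lie in $[\delta,\Delta]$. Put
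$$\varepsilon=(z-1)^{-2},\quad a'=(1-\varepsilon)a,\quad b'=(1+2\varepsilon)b,\quad z_1=z,\quad z_2=z-1.$$
Both trees will be shown to be admissible for $[a',b']$.

Condition \dref{deep} holds because $Q+1-z-Q/z\ge a$ and
$$Q+z+\frac Q{z-1}\le q+1+z+\frac{q+1}{z-1}=b+\frac b{z^2-1}\le b'.$$
Let $u$ and $v$ be the functions of Section 2 for $[a,b]$. The numbers $u_l$ and $v_l$ for $[a',b']$ satisfy $u_l\ge u(m_l)$ and
$$v_l=v(m_l)+2\varepsilon b-\frac{m_l}{z(z-1)}\ge v(m_l),$$
since $m_l<\Delta<b$. For each tree, \dref{uv} gives $a\le d(1-1/u^*)$ and $b\ge d(1+1/v^*)$.

For $d=\Delta$, one has $u_l\ge u^*$, which gives the first condition in \dref{root}. Also $v^*\ge z$ and $v_l\ge v^*-2>0$. Since $(z-2)(z+1)\ge(z-1)^2$,
$$d+\sum\frac1{v_l}\le d\Bigl(1+\frac1{v^*-2}\Bigr)\le b\Bigl(1+\frac2{(v^*-2)(v^*+1)}\Bigr)\le b'.$$
For $d=\delta$, one has $v_l\ge v^*$, which gives the second condition in \dref{root}. Also $u^*\ge z$ and $u_l\ge u^*-1>0$, so
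$$d-\sum\frac1{u_l}\ge d\Bigl(1-\frac1{u^*-1}\Bigr)\ge a\Bigl(1-\frac1{(u^*-1)^2}\Bigr)\ge a'.$$
Lemma 6 now gives $R\ge a'/b'\ge(1-3\varepsilon)\rho$.

(iii)\, Since $q^2-\delta\Delta=(s^2-1)/4-q$, one has $z^2\ge\max\{q,(s^2-1)/8\}$. Thus $z^{-2}=O(1/(s^2+\Delta))$. Only finitely many pairs have $z<3$, and they are absorbed into $C$ because $\rho>0$.

If $s\ge3+\sqrt{8\delta+8}$, the claim follows from (i) and (ii). Otherwise, both $q$ and $z^2$ equal $\Delta+O(\sqrt\Delta)$. Then $z$ and $t=q/z$ equal $\sqrt{\Delta-1}+O(1)$, and
$$\rho=\frac{z-1}{z+1}\cdot\frac{t-1}{t+1}=r_\Delta\bigl(1+O(1/\Delta)\bigr).$$
The upper estimate follows from Theorem 5. The lower estimate follows from (ii) if $s\ge1$, and from Theorem 5 if $s=0$. \done

\head{Corollary 2} If $\Delta\to\infty$ and $(\Delta-\delta)/\sqrt\Delta\to\tau\in[0,\infty)$, then
$$\sqrt\Delta\,\bigl(1-R(\delta,\Delta)\bigr)\longrightarrow
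\begin{cases}4,&\tau\le2\sqrt2,\\ \tau^2/\sqrt{\tau^2-4},&\tau\ge2\sqrt2.\end{cases}$$

\head{Proof} By Theorem 6 (iii), $1-R=2/z+2z/q+O(1/\Delta)$. Here $q/\Delta\to1$ and $z^2/\Delta\to\max\{1,\tau^2/4-1\}$. \done

\head{Example 3} Let $\delta=400$ and $\Delta=481$. Then $\delta/(\Delta+1)\approx0.830$ and $r_\Delta\approx0.833$. Under its cycle hypotheses, \cite{dlc} gives $(\delta-1)/(\Delta+2)\approx0.826$. Here $q=440$ and $z^2=1200$, and Theorem 6 gives
$$0.8039<R(400,481)<0.8062.$$

\head{Remark 3} The constructed graphs have bounded degrees, so their complements are connected once they are large. Hence requiring $G^c$ to be connected, as in \cite[Corollary 2]{dlc}, does not allow a better limiting bound.

\section{Conclusion}

For large networks of bounded degree, the two ends of the spectrum jointly restrict every degree and every small subgraph, and planted trees show that the restriction is sharp. This determines the best limiting eigenratio in terms of $\delta$ and $\Delta$ exactly when $\Delta-\delta\le1+\sqrt{\Delta-1}$, and within the error of Theorem 6 otherwise. For large $\Delta$, a degree spread of up to $2\sqrt{2\Delta}$ need not change the leading term of $1-r(G)$, whereas any larger multiple of $\sqrt\Delta$ must increase it.

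Two questions are not settled here. One is the exact value of $R(\delta,\Delta)$ beyond the range of Theorem 5. The other is the best eigenratio when fixed proportions of the nodes must have degrees $\delta$ and $\Delta$, since in the present constructions almost all nodes have the same degree.

\end{document}
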